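# On the best possible accuracy for the estimation of a high-dimensional fourth-order cumulants matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine by how much the traditional estimator of the $M^2\times M^2$ fourth-order cumulants matrix $C$ can be improved in spectral norm. The $N$ observations are i.i.d., circular and white, they satisfy a Poincaré inequality with a fixed, sufficiently large constant, and $\|C\|\le 2\rho$ for a fixed $\rho\in(0,1)$. Let $c_N=\frac{M(M+1)}{2N}$, and let $M\to\infty$ with $M^2(\log M)^4/N\to0$. The worst-case root mean square error of the traditional estimator is then equivalent to $4\sqrt{c_N}$. If $N/M^3\to0$, the smallest error that any estimator can guarantee is equivalent to $2\sqrt{(1+\rho)c_N}$, and eigenvalue shrinkage attains it. If $N/M^3\to\infty$, a family of nearly Gaussian noises shows that no estimator improves on the constant 4.

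**Keywords:** Fourth-order cumulants matrices, exact minimax constants, large random matrices, eigenvalue shrinkage.

## 1 Introduction

Several blind source separation methods use the eigenvectors of the fourth-order cumulants matrix, so that their accuracy is governed by an estimation error in spectral norm. Gouédard and Loubaton [12] studied the traditional estimator $\hat C_N$ of this matrix for $N$ samples of an $M$-dimensional Gaussian white noise. They showed that $\|\hat C_N\|\to0$ if $M^2\log N/N\to0$. For a noise of unit variance and $c_N\to c\in(0,1]$, they also stated that the extreme eigenvalues tend to $2c\pm4\sqrt c$. The error is thus close to $4\sqrt{c_N}$ when $c_N$ is small. Their longer-term aim was to design better estimators, and we ask here how much better an estimator can be.

The question only makes sense over a class of distributions. We take the circular white distributions which satisfy a Poincaré inequality and whose cumulants matrix has norm at most $2\rho<2$. No independence, sparsity or rank condition is imposed. When $N\gg M^2(\log M)^4$ and the allowed Poincaré constant is large enough, the answer is the following. *The worst-case error can be divided by exactly $2/\sqrt{1+\rho}$ if $N\ll M^3$, and it cannot be reduced to first order if $N\gg M^3$.*

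The threshold has a simple origin. The Poincaré inequality forces $\|C\|_F^2=O(M)$, while the squared Frobenius error of $\hat C_N$ is of order $M^4/N$. For $N\ll M^3$, only a vanishing fraction of the eigenvalues of $C$ can therefore reach the noise level, and we show that the whole matrix can be estimated as accurately as its hardest column. For $N\gg M^3$, we construct noises whose cumulants matrices are close to full-rank Gaussian random matrices and lie above the noise level. We then show that the posterior distribution of $C$ is nearly Gaussian, although the number of parameters may far exceed $N$.

Two lines of work are closest to ours. Tang, Han and Zhang [15] find the minimax rate for sub-Gaussian cumulant tensors, up to constants, in the injective norm, which only tests rank-one tensors. The scale $M^3$ also appears there, as the point where the two terms of the error $\sqrt{M/N}+M^2/N$ balance. See [6] for the Frobenius error of sample moment tensors. Donoho, Gavish and Johnstone [9] and Donoho and Feldman [8] find the best eigenvalue shrinkage rules for Gaussian spiked models of fixed rank. Our rule is a continuous version of the operator norm rule of [8], and the gain of a factor 2 for a fixed number of weak spikes comes from that paper. Here the data are not Gaussian, the number of spikes is unbounded, and optimality holds among all estimators. To our knowledge, no exact minimax constant was known for a cumulants matrix.

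Section 2 states the result, and section 3 evaluates the error of $\hat C_N$. Sections 4 and 5 treat the two sides of the threshold.

**General notations.** Gradients and Hessians refer to $\mathbb C^M\simeq\mathbb R^{2M}$. We put $\gamma=\mathcal N_c(0,I_M)$, $L=M(M+1)/2$ and $c_N=L/N$. The span of the Hermite polynomials of degree $d$ for $\gamma$ is $\mathcal H_d$. The $M^2\times L$ matrix $\Gamma$ has the orthonormal columns $e_i\otimes e_i$ and $(e_i\otimes e_j+e_j\otimes e_i)/\sqrt2$, $i<j$. The space $\mathbb H_m$ of Hermitian $m\times m$ matrices has scalar product $\langle A,B\rangle=\operatorname{Tr}AB$. The semicircle law on $[-2,2]$ is $\nu$. For matrices, $o(1)$ and $o_P(1)$ refer to the spectral norm. Constants $\kappa$ depend only on the parameters $K,\rho$ below. The classical functional inequalities we use can be found in [2].

## 2 Presentation of the problem.

A random vector $y\in\mathbb C^M$ is circular if $e^{i\phi}y$ has the law of $y$ for all $\phi$, and white if $\mathbb Eyy^*=I$. Its fourth-order cumulants matrix is then
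$$C=\mathbb E(y\otimes y)(y\otimes y)^*-2\Gamma\Gamma^*.$$
For $0<\rho<1$, let $\mathcal P=\mathcal P_M(K,\rho)$ be the set of circular white laws such that $\|C\|\le2\rho$ and
$$\operatorname{Var}h(y)\le K\,\mathbb E\|\nabla h(y)\|^2\quad\text{for all locally Lipschitz }h.\tag{1}$$
For example, if $K\ge1$, $\mathcal P$ contains the whitened noisy mixtures $y=As+v$ with $\|A\|\le1$ and independent noise $v\sim\mathcal N_c(0,I-AA^*)$, provided the sources are independent, circular, of unit variance, satisfy (1), and have fourth cumulants in $[-2\rho,2\rho]$.

From i.i.d. observations $y^{(1)},\dots,y^{(N)}$ with empirical covariance $\hat R_N=\frac1N\sum_ny^{(n)}y^{(n)*}$, the traditional estimator is
$$\hat C_N=\frac1N\sum_{n=1}^N(y^{(n)}\otimes y^{(n)})(y^{(n)}\otimes y^{(n)})^*-2\Gamma\Gamma^*(\hat R_N\otimes\hat R_N)\Gamma\Gamma^*.$$
Fix $0<\epsilon\le\sqrt{1+\rho}-1$. Let $f=0$ on $[-2,2]$, and define
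$$f(\theta+\theta^{-1})=\theta\min\Big(1,\frac{|\theta|-1}{\epsilon}\Big)\ \text{ for }|\theta|\ge1,\qquad \tilde C_N=2\sqrt{c_N}\,f\Big(\frac{\hat C_N}{2\sqrt{c_N}}\Big).$$
The risk of an estimator $\check C$ is $\mathcal R(\check C)=\sup_{\mathcal P}(\mathbb E\|\check C-C\|^2)^{1/2}$. Its infimum over all estimators is denoted by $\mathcal R_N^*$.

**Theorem 1.** *There is an absolute constant $K_0\ge1$ with the following property. Fix $K\ge K_0$ and $\rho\in(0,1)$, and let $M,N\to\infty$ with*
$$M^2(\log M)^4/N\to0.\tag{2}$$
*Then $\mathcal R(\hat C_N)\sim4\sqrt{c_N}$, and*
$$\mathcal R_N^*\sim\begin{cases}2\sqrt{(1+\rho)c_N}\sim\mathcal R(\tilde C_N)&\text{if }N/M^3\to0,\\[2pt] 4\sqrt{c_N}&\text{if }N/M^3\to\infty.\end{cases}$$

The theorem follows from Propositions 1 to 4, in which $K\ge K_0$ and $\rho$ are fixed and $M\to\infty$. It suffices to prove the upper bounds along an arbitrary sequence of laws in $\mathcal P$.

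We work in $\mathbb C^L$. Put $z=\Gamma^*(y\otimes y)/\sqrt2$, $\Sigma=\mathbb Ezz^*$ and $\Delta=\Sigma-I$. Then $C=2\Gamma\Delta\Gamma^*$ and $\|\Delta\|\le\rho$. Likewise, $\hat C_N=2\Gamma\hat\Delta\Gamma^*$ for some $\hat\Delta\in\mathbb H_L$. Define
$$U(y)=yy^*-I_M,\qquad T(y)=zz^*-2\Gamma^*(yy^*\otimes I)\Gamma+I_L.\tag{3}$$
Under any white law, $\mathbb ET=\Delta$. By Wick's formula, the entries of $U$ and $T$ belong to $\mathcal H_2$ and $\mathcal H_4$ respectively, and under $\gamma$ the pair $(T,U)$ has identity covariance on $\mathbb H_L\times\mathbb H_M$.

The next lemma iterates (1) on polynomials. This device is known, see [14], and [10] for the third-order analogue of (a).

**Lemma 1.** *For every law in $\mathcal P$, every $L\times L$ matrix $B$ and every unit vector $u$:*

*(a) $\|\Delta\|_F^2\le\kappa M$;*

*(b) $\operatorname{Var}(z^*Bz)\le\kappa M\|B\|_F^2$ and $\mathbb E|u^*z|^4\le\kappa$;*

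*(c) $\mathbb E[\|y\|^8\mathbb 1_{\|y\|^2>4M}]\le\kappa M^{-2}$;*

*(d) $\mathbb E\|\hat R_N-I\|^4\le\kappa M^3/N^2$ if $N\ge M$.*

*Proof.* A circular white law has the same moments as $\gamma$ up to order 3, so the elements of $\mathcal H_1,\mathcal H_2,\mathcal H_3$ are centred. If $h\in\mathcal H_d$, its partial derivatives lie in $\mathcal H_{d-1}$, and $\mathbb E_\gamma\|\nabla h\|^2=2d\,\mathbb E_\gamma|h|^2$. Hence (1) gives, by induction,
$$\operatorname{Var}h(y)\le\kappa\,\mathbb E_\gamma|h|^2\qquad(h\in\mathcal H_d,\ d\le4).\tag{4}$$

(a) We have $C_{i,k,j,l}=\mathbb E[y_ih_{kjl}]$, where $h_{kjl}=y_k\bar y_j\bar y_l-\delta_{kl}\bar y_j-\delta_{kj}\bar y_l\in\mathcal H_3$. Moreover, $\mathbb E_\gamma|\sum t_{kjl}h_{kjl}|^2\le2\sum|t_{kjl}|^2$. By (4) and Cauchy–Schwarz, $\sum_{k,j,l}|C_{i,k,j,l}|^2\le\kappa$ for each $i$.

(b) Write $z^*Bz=\operatorname{Tr}BT+2\operatorname{Tr}B_1U+\operatorname{Tr}B$, where $B_1$ is the partial trace of $\Gamma B\Gamma^*$. By (4), the variance is at most $\kappa(\|B\|_F^2+\|B_1\|_F^2)$. We always have $\|B_1\|_F^2\le M\|B\|_F^2$. If $B=uu^*$, then $B_1\succeq0$ has trace 1, so $\|B_1\|_F\le1$, and $\mathbb E|u^*z|^2\le2$.

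(c) Inequality (1) and whiteness imply $\mathbb P(\|y\|>\sqrt M+t)\le\kappa e^{-t/\kappa}$.

(d) We have $\mathbb E\operatorname{Tr}U^4\le\kappa M^4$. Also $\mathbb EU^2\preceq\mathbb E\|y\|^2yy^*\preceq4MI$, because the middle term is the partial trace of $2\Gamma\Sigma\Gamma^*$. Expanding the fourth power and using $\operatorname{Tr}ABAB\le\operatorname{Tr}A^2B^2$ for Hermitian matrices gives
$$N^4\,\mathbb E\operatorname{Tr}(\hat R_N-I)^4\le N\,\mathbb E\operatorname{Tr}U^4+3N^2\operatorname{Tr}(\mathbb EU^2)^2\le\kappa N^2M^3.\qquad\square$$

## 3 Behaviour of the traditional estimator.

**Proposition 1.** *Under (2), $\mathcal R(\hat C_N)\sim4\sqrt{c_N}$.*

Put $\xi=\Sigma^{-1/2}z$ and $W=(NL)^{-1/2}\sum_n(\xi^{(n)}\xi^{(n)*}-I)$. By Lemma 1(d),
$$c_N^{-1/2}(\hat\Delta-\Delta)=\Sigma^{1/2}W\Sigma^{1/2}+E,\qquad\mathbb E\|E\|^2\to0.\tag{5}$$
To study $W$, we recall a result of Brailovskaya and van Handel [4, section 2.3.2], with their parameter $\sigma_*$ bounded by $v$.

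**Theorem 2 ([4]).** *Let $X=Z_0+\sum_nZ_n$ in $\mathbb H_m$, $m\ge2$, where $Z_0$ is deterministic and the $Z_n$ are independent and centred, with $\|Z_n\|\le R$. Write the Gaussian matrix with the same mean and covariance as $Z_0+\sum_i\omega_iA_i$, with i.i.d. standard real Gaussians $\omega_i$. Let $X_{\rm free}=Z_0\otimes1+\sum_iA_i\otimes s_i$, where $(s_i)$ is a free semicircular family. Let $\sigma^2=\|\sum A_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. For $t\ge0$, with probability at least $1-2me^{-t}$, the distance from each eigenvalue of $X$ to the spectrum of $X_{\rm free}$ is at most an absolute constant times*
$$\sqrt{v\sigma}\,(\log m)^{3/4}+v\sqrt t+R^{1/3}\sigma^{2/3}t^{2/3}+Rt.$$

Let $J$ be the sum of the shift and its adjoint on $\ell^2(\mathbb N)$, with basis $e_0,e_1,\dots$. Its spectral measure at $e_0$ is $\nu$. The spectrum of $J_\theta=J+\theta e_0e_0^*$ consists of $[-2,2]$ and, when $|\theta|>1$, of the simple eigenvalue $\theta+\theta^{-1}$, with unit eigenvector
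$$w_\theta=\sqrt{1-\theta^{-2}}\,\sum_{j\ge0}\theta^{-j}e_j.\tag{6}$$

**Lemma 2.** *Assume (2), and let $P$ be a deterministic orthogonal projection of rank $k=o(L)$. Then $\|W\|^2$ is uniformly integrable, and $\|W+\theta P\|\le2+o_P(1)$ for $\theta\in\{-1,0,1\}$. Moreover, for every continuous function $\phi$,*
$$P\phi(W)P=\Big(\int\phi\,d\nu\Big)P+o_P(1).\tag{7}$$

*Proof.* Replace $\xi$ by $\xi'=\xi\mathbb 1_{\|y\|^2\le4M}$ in $W$ and recentre, which gives a matrix $W'$. By Lemma 1(c), $\mathbb E\|W-W'\|_F^2\to0$, $\Sigma':=\mathbb E\xi'\xi'^*=I+o(1)$, and Lemma 1(b) remains true for $\xi'$. The parameters of $W'$ therefore satisfy $R\le\kappa\sqrt{c_N}$ and $v^2\le\kappa/M$.

For Hermitian $Z$ with $\|Z\|\le1$, the variance of $\xi'^*Z\xi'/L$ is at most $\kappa/M$. The fourth moment bound and Cauchy–Schwarz then give
$$\mathcal S(Z):=\mathbb EW'ZW'=\frac{\mathbb E[(\xi'^*Z\xi')\,\xi'\xi'^*]-\Sigma'Z\Sigma'}{L}=\frac{\operatorname{Tr}Z}{L}I+o(1).\tag{8}$$
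In particular, $\sigma\to1$.

As in [13], realize $s_i=l_i+l_i^*$ with creation operators satisfying $l_i^*l_j=\delta_{ij}$. Then $W'_{\rm free}=V_0+V_0^*$, where $V_0=\sum A_i\otimes l_i$. Omitting the factors $\otimes1$, we have $V_0^*ZV_0=\mathcal S(Z)$. By (8), $\|PV_0\|\to0$, and
$$V=(I-P)V_0\,\mathcal S(I-P)^{-1/2}$$
is an isometry with $PV=0$ and $\|V-V_0\|\to0$.

The subspaces $V^j(\operatorname{ran}P)$, $j\ge0$, are mutually orthogonal, and their closed sum is invariant under $V$, $V^*$ and $P$. On this sum, $V+V^*+\theta P$ is a direct sum of copies of $J_\theta$. On its orthogonal complement, $P=0$ and the norm is at most 2.

We apply Theorem 2 with $t=2\log L$. By (2), for each fixed $\theta$, all eigenvalues of $W+\theta P$ lie within $o_P(1)$ of the spectrum of $J_\theta$. This gives the norm bounds. With $t=\log(2L)+s$, we obtain $\mathbb P(\|W'\|>\kappa(1+s))\le e^{-s}$, hence uniform integrability.

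Now fix $\theta\ge6$ and $x=\theta+\theta^{-1}$. The $k$ largest eigenvalues of $W+\theta P$ are at least $\theta-\|W\|$, so they all lie within $o_P(1)$ of $x$. For $x'>\|W\|$, the number of eigenvalues of $W+\theta P$ above $x'$ equals the number of eigenvalues of $\theta P(x'-W)^{-1}P$ above 1. Taking $x'$ slightly below and slightly above $x$ yields
$$P(x-W)^{-1}P=\theta^{-1}P+o_P(1).$$
This is (7) for $\phi(t)=(x-t)^{-1}$. These functions span a dense subspace of $C[-3,3]$, which proves (7). $\square$

*Proof of Proposition 1.* Let $P$ project on the eigenvectors of $\Delta$ whose eigenvalues exceed $M^{-1/4}$ in modulus. Its rank is $O(M^{3/2})$ by Lemma 1(a). Lemma 2 gives $\pm W\preceq2I-P+o_P(1)$. Since $\rho<1$,
$$\pm\Sigma^{1/2}W\Sigma^{1/2}\preceq\Sigma(2I-P)+o_P(1)\preceq2I+o_P(1).$$
With (5) and uniform integrability, this proves the upper bound. Under $\gamma$ we have $\Sigma=I$, and (7) with $k=1$ gives $\|W\|\ge2-o_P(1)$. $\square$

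## 4 Study of the case where $N$ is much smaller than $M^3$.

We begin with the lower bound, which involves a single column of $C$ and needs no logarithmic factor.

**Proposition 2.** *If $M^2/N\to0$, then $\mathcal R_N^*\ge(2-o(1))\sqrt{(1+\rho)c_N}$.*

*Proof.* Fix $\ell\in[1,1+\rho)$. Let $\omega_1,\omega_2$ be independent $\mathcal N_c(0,1)$ variables, and let $s=\alpha\,\omega_1(1-2/|\omega_1|)_+$, where the absolute constant $\alpha\ge1$ ensures $\mathbb E|s|^2=1$. Then $\mathbb E|s|^4\ge1/\mathbb P(s\ne0)=e^4$. For a suitable $t\in[0,1]$, the variable $y_1=\sqrt t\,s+\sqrt{1-t}\,\omega_2$ thus satisfies $\mathbb E|y_1|^4=2\ell$.

Complete $y_1$ by $M-1$ independent $\mathcal N_c(0,1)$ coordinates, and call the resulting law $\mu_*$. It is an $\alpha$-Lipschitz image of a Gaussian law, so it satisfies (1) with constant $\alpha^2$. It has $\|\Delta\|=\ell-1<\rho$. We set $K_0=3\alpha^2$.

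Let $z_0=y_1^2/\sqrt2$, and let $z'$ collect the $L'=L-M$ components of $z$ which do not involve $y_1$. Put $q=\bar z_0z'$. Under any law in $\mathcal P$, $\mathbb Eq$ is part of a column of $\Delta$. By independence and Lemma 1(b),
$$\mathbb E_*\|q\|^2=\ell L',\qquad \mathbb E_*|u^*q|^4\le\kappa\|u\|^4,\qquad\mathbb E_*\|q\|^4\le\kappa L'^2.\tag{9}$$
For $b\in\mathbb C^{L'}\simeq\mathbb R^{2L'}$, put $x_b=\operatorname{Re}b^*q$ and
$$d\mu_b=\big(1+\tfrac12\sin2x_b\big)\,d\mu_*.$$

We check that $\mu_b\in\mathcal P$ for small $\|b\|$. The map $y_1\mapsto iy_1$ changes the sign of $q$. Hence $\mu_b$ has mass 1, and its covariance can differ from $I$ only in the entries linking $y_1$ to the other coordinates. These entries vanish because $y_1\mapsto-y_1$ preserves $\mu_b$. The law is circular because $q$ is invariant under a common phase. Its density lies in $[\frac12,\frac32]$, so (1) holds with constant $K_0$. Finally,
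$$\|\Sigma_b-\Sigma_*\|\le\sup_{\|u\|=1}\mathbb E_*|u^*z|^2|x_b|\le\kappa\|b\|.$$

Let $\psi(b)=\mathbb E_bq$, and let $\mathcal I(b)$ be the Fisher information matrix of one observation. By (9),
$$\operatorname{div}\psi(b)=\mathbb E_*\|q\|^2\cos2x_b\ge\ell L'(1-\kappa\|b\|),$$
$$\operatorname{Tr}\mathcal I(b)=\mathbb E_*\frac{\|q\|^2\cos^22x_b}{1+\frac12\sin2x_b}\le\ell L'(1+\kappa\|b\|).$$
If $b$ has a $C^1$ prior density $\lambda$ on a cube, vanishing on its boundary, the van Trees inequality [11] states that every estimator $\check\psi$ satisfies
$$\mathbb E\|\check\psi-\psi(b)\|^2\ge\frac{(\mathbb E\operatorname{div}\psi)^2}{N\,\mathbb E\operatorname{Tr}\mathcal I+\mathbb E\|\nabla\log\lambda\|^2}.$$
Take independent real coordinates with density $\tau^{-1}\cos^2(\pi x/2\tau)$ on $[-\tau,\tau]$, where $\tau=(NL)^{-1/4}$. Then $\|b\|^2\le2\sqrt{c_N}\to0$ and $\mathbb E\|\nabla\log\lambda\|^2=2\pi^2L'/\tau^2=o(NL')$. The right-hand side is therefore at least $(1-o(1))\ell c_N$. The norm of a matrix dominates that of any part of a column, so $\mathcal R_N^*\ge(2-o(1))\sqrt{\ell c_N}$. We conclude by letting $\ell\uparrow1+\rho$. $\square$

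We next show that the other columns cost nothing more.

**Proposition 3.** *If (2) holds and $N/M^3\to0$, then $\mathcal R(\tilde C_N)\le(2+o(1))\sqrt{(1+\rho)c_N}$.*

*Proof.* Write $c=c_N$, $Y=c^{-1/2}\hat\Delta$ and $g(x)=x-f(x)$. The function $g$ is continuous and vanishes at infinity. We must bound
$$X=f(Y)-c^{-1/2}\Delta=c^{-1/2}(\hat\Delta-\Delta)-g(Y).$$
By (5) and Lemma 2, $\|X\|^2$ is uniformly integrable. It thus suffices to prove that $\|X\|\le\sqrt{1+\rho}+o_P(1)$.

*Step 1: reduction to a perturbation of rank $o(L)$.* By Lemma 1(a), $\|c^{-1/2}\Delta\|_F^2\le\kappa LN/M^3$. Let $P$ project on the eigenvectors of $c^{-1/2}\Delta$ whose eigenvalues exceed $(N/M^3)^{1/4}$ in modulus. Its rank $k$ is $o(L)$. Put
$$\Theta=c^{-1/2}\Delta P,\qquad A=a(\Theta),\qquad a(\theta)=\sqrt{1+\sqrt c\,\theta}-1.$$
Then $\Sigma^{1/2}=I+A+o(1)$, and $AWA=o_P(1)$ by (7). Hence (5) gives
$$Y=Y_0+AW+WA+o_P(1),\qquad Y_0=W+\Theta.$$

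Fix a non-real $\zeta$. Since $Y-\Theta$ and $Y_0-\Theta$ are bounded in probability, so are $(\zeta-Y)^{-1}\Theta$ and $\Theta(\zeta-Y_0)^{-1}$. As $|a(\theta)|\le\sqrt c\,|\theta|$, both $(\zeta-Y)^{-1}A$ and $A(\zeta-Y_0)^{-1}$ are $o_P(1)$. The resolvent identity yields $(\zeta-Y)^{-1}=(\zeta-Y_0)^{-1}+o_P(1)$.

The functions $(\zeta-x)^{-1}$ span a dense subspace of $C_0(\mathbb R)$, so $g(Y)=g(Y_0)+o_P(1)$. Also $g(W)=W+o_P(1)$, because $\|W\|\le2+o_P(1)$. Therefore
$$X=AW+WA+g(W)-g(W+\Theta)+o_P(1).\tag{10}$$

*Step 2: reduction to a single spike.* For $0<|\theta|\le\rho/\sqrt c$, define
$$X_\theta=a(\theta)(e_0e_0^*J+Je_0e_0^*)+g(J)-g(J_\theta).$$
We claim that the right-hand side of (10) has norm at most $\sup_\theta\|X_\theta\|+o_P(1)$. Both quantities are 2-Lipschitz in $g$ for the uniform norm. We may thus assume, in this step, that $g$ is a finite linear combination of functions $(\zeta_r-x)^{-1}$ with non-real $\zeta_r$.

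Write $\Theta=\Omega D\Omega^*$, with $\Omega^*\Omega=I_k$ and $D$ diagonal and invertible. With $G_\zeta=(\zeta-W)^{-1}$, the usual formula for low-rank perturbations (compare [3]) reads
$$(\zeta-W-\Theta)^{-1}-G_\zeta=G_\zeta\Omega\,(D^{-1}-\Omega^*G_\zeta\Omega)^{-1}\,\Omega^*G_\zeta.$$
By (7), $\Omega^*G_\zeta\Omega=m(\zeta)I+o_P(1)$, where $m(\zeta)=\int(\zeta-x)^{-1}d\nu$. Since $|\theta^{-1}-m(\zeta)|\ge|\operatorname{Im}m(\zeta)|>0$ for all real $\theta\ne0$, the middle factor is $(D^{-1}-m(\zeta))^{-1}+o_P(1)$, however large $D$ is. Up to $o_P(1)$, the right-hand side of (10) is therefore
$$\sum_{i,j}\phi_i(W)\,\Omega\,t_{ij}(D)\,\Omega^*\phi_j(W)^*.$$
Here the $\phi_i$ are the finitely many functions $1$, $x$, $(\zeta_r-x)^{-1}$, $(\bar\zeta_r-x)^{-1}$, and the functions $t_{ij}$ are bounded uniformly in $N$. The same computation gives exactly
$$X_\theta=\sum_{i,j}\phi_i(J)e_0\,t_{ij}(\theta)\,e_0^*\phi_j(J)^*.$$

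Both expressions have the form $\Phi t\Phi^*$, whose norm is that of $(\Phi^*\Phi)^{1/2}t(\Phi^*\Phi)^{1/2}$. Let $H_{ij}=\int\bar\phi_i\phi_j\,d\nu$. In the second expression $\Phi^*\Phi=H$, and in the first $\Phi^*\Phi=H\otimes I_k+o_P(1)$ by (7). The first norm is thus $\max_\theta\|H^{1/2}t(\theta)H^{1/2}\|+o_P(1)$, where $\theta$ runs over the diagonal of $D$. This proves the claim.

*Step 3: the single spike.* For the original $g$, we have $g(J)-g(J_\theta)=f(J_\theta)-\theta e_0e_0^*$. This operator is $-\theta e_0e_0^*$ if $|\theta|\le1$. Otherwise it is $\theta(p\,w_\theta w_\theta^*-e_0e_0^*)$ with $p\in[0,1]$. Its norm is always at most $|\theta|$. If $|\theta|\ge1+\epsilon$, then $p=1$, and by (6) the norm is $|\theta|(1-|e_0^*w_\theta|^2)^{1/2}=1$.

For $|\theta|\le c^{-1/4}$, it follows that $\|X_\theta\|\le1+\epsilon+c^{1/4}$. For $|\theta|>c^{-1/4}$, (6) gives $w_\theta=e_0+\theta^{-1}e_1+O(\theta^{-2})$, so that
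$$X_\theta=(1+a(\theta))(e_0e_1^*+e_1e_0^*)+O(c^{1/4}).$$
Both $1+\epsilon$ and $1+a(\theta)$ lie in $(0,\sqrt{1+\rho}\,]$, which completes the proof. $\square$

In Proposition 2, $c_N$ may tend to 0 arbitrarily slowly, and $\mathcal R_N^*$ is nonincreasing in $N$ for fixed $M$. Hence no estimator is uniformly consistent on $\mathcal P$ when $N=O(M^2)$. On this class, the requirement $N\gg M^2$ suggested in [12] applies to every method.

## 5 Study of the case where $N$ is much larger than $M^3$.

**Proposition 4.** *If $N/M^3\to\infty$, then for every $r\in(0,2)$ and every sequence of estimators $\check C$,*
$$\sup_{\mathcal P}\mathbb P\big(\|\check C-C\|>2r\sqrt{c_N}\big)\to1.$$
*In particular, $\mathcal R_N^*\ge(4-o(1))\sqrt{c_N}$.*

The proof uses white noises whose matrix $\Delta$ is close to a prescribed $B\in\mathbb H_L$. For random $B$, they resemble the Gibbs measures of spin glasses at high temperature. Fix a smooth function $\chi$ with values in $[0,1]$, equal to 1 on $[0,4]$ and to 0 on $[5,\infty)$. Put
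$$T_\chi(y)=\chi(\|y\|^2/M)\,T(y),\qquad \mathsf n(B)=\sup_y\big\|\nabla_y^2\langle B,T_\chi(y)\rangle\big\|.$$
Then $\mathsf n$ is a norm on $\mathbb H_L$. Let $G$ be a standard Gaussian vector of $\mathbb H_L$, so that $G/\sqrt L$ is a GUE matrix with limiting spectral law $\nu$.

**Lemma 3.** *(a) $\mathbb E\,\mathsf n(G)\le\kappa M^{3/2}$.*

*(b) For each $B\in\mathbb H_L$ there is a matrix $Q_B\succ0$, smooth in $B$, such that the law*
$$d\mu_B\propto\exp\big(-y^*Q_By+\langle B,T_\chi(y)\rangle\big)\,dy$$
*is circular and white. For $B=0$, this law is $\gamma$.*

*(c) Suppose $\max(\mathsf n(B),1/M)\le\eta\le\eta_0$, where $\eta_0$ is a small absolute constant. Then $\mu_B$ satisfies (1) with constant 1, and $\|\Delta_B\|\le\kappa\eta$. The differential $dQ_B:\mathbb H_L\to\mathbb H_M$ has norm at most $\kappa\eta$, and*
$$\|\Delta_B-B\|_F+\|\mathbb E_BT_\chi-\mathbb E_\gamma T_\chi-B\|_F\le\kappa\eta\|B\|_F.\tag{11}$$

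*Proof.* (a) By (3), $\langle G,T(y)\rangle=h_4(y)+h_2(y)+h_0$, where $h_d$ is a homogeneous polynomial of degree $d$ with centred Gaussian coefficients. At a unit vector, their standard deviations are at most $\sigma_4=1$, $\sigma_2=2\sqrt M$ and $\sigma_0=M$. By polarization, the symmetric $d$-linear form associated with $h_d$ has standard deviation at most $\kappa\sigma_d$ at unit vectors. A net of cardinality $e^{\kappa M}$ bounds the expectation of its norm by $\kappa\sqrt M\sigma_d$. The Hessian of $\chi(\|y\|^2/M)h_d(y)$ is everywhere bounded by $\kappa M^{d/2-1}$ times this norm. Summing over $d$ proves (a).

(b) On the cone $Q\succ0$, consider the function
$$\operatorname{Tr}Q+\log\int e^{-y^*Qy+\langle B,T_\chi(y)\rangle}dy.$$
Its Hessian is positive definite, and it differs from $\operatorname{Tr}Q-\log\det Q$ by a bounded function. It thus has a unique minimizer $Q_B$, which is smooth by the implicit function theorem. The first-order condition is $\mathbb E_Byy^*=I$. The density is invariant under a common phase, so the law is circular.

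(c) Write $d\mu_B=e^{-\Psi}dy$, so that $\|\nabla^2\Psi-2Q_B\|\le\eta$. The real covariance matrix of $\mu_B$ is $I/2$. The Cramér–Rao inequality gives $\mathbb E_B\nabla^2\Psi\succeq2I$, hence $2Q_B\succeq(2-\eta)I$, and $\Psi$ is strictly convex. The Brascamp–Lieb inequality then gives $I/2\preceq(2Q_B-\eta I)^{-1}$. Consequently,
$$\|\nabla^2\Psi(y)-2I\|\le2\eta\quad\text{for all }y,\tag{12}$$
and (1) holds with constant 1.

We now use Caffarelli's theorem [5] (see also [7]): if $\nabla^2\Psi_1\preceq\alpha_1I$ and $\nabla^2\Psi_2\succeq\alpha_2I\succ0$, the Brenier map from $e^{-\Psi_1}$ to $e^{-\Psi_2}$ is $\sqrt{\alpha_1/\alpha_2}$-Lipschitz. Apply it to the Brenier map $F$ from $\gamma$ to $\mu_B$, and to its inverse. Since $\nabla F$ is symmetric and positive, we obtain $\|\nabla F-I\|\le\eta$ almost everywhere.

Put $\mathcal Dh=h\circ F-h$. We claim that
$$\operatorname{Var}_\gamma(\mathcal Dh)\le\kappa\eta^2\,\mathbb E_\gamma|h|^2\qquad(h\in\mathcal H_d,\ d\le4).\tag{13}$$
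This is trivial for $d=0$. For $d\ge1$,
$$\nabla(\mathcal Dh)=\nabla F\;\mathcal D(\nabla h)+(\nabla F-I)\nabla h.$$
The components of $\mathcal D(\nabla h)$ are centred under $\gamma$, because $\mu_B$ and $\gamma$ have the same moments up to order 3. The Gaussian Poincaré inequality therefore proves (13) by induction.

Taking $h=u^*z\in\mathcal H_2$ in (13) gives $\|\Delta_B\|\le\kappa\eta$. Inequality (13) also shows that the covariance operator of $(T,U)$ under $\mu_B$ is $I+O(\eta)$ in operator norm. Replacing either occurrence of $T$ by $T_\chi$ in this covariance costs $O(1/M)$, since $\mathbb E_B\|T-T_\chi\|_F^2\le\kappa M^{-2}$ by the proof of Lemma 1(c).

For a statistic $S$ of polynomial growth, differentiation in $B$ gives
$$d(\mathbb E_BS)=\operatorname{Cov}_B(S,T_\chi)-\operatorname{Cov}_B(S,U)\,dQ_B.$$
For $S=U$ the left-hand side vanishes, so $dQ_B=O(\eta)$. For $S=T$ and $S=T_\chi$, we then obtain $d(\mathbb E_BS)=I+O(\eta)$. These bounds hold on the whole segment from 0 to $B$, and integration yields (11). $\square$

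*Proof of Proposition 4.* *Step 1: the prior.* Put
$$\beta=\min(N/M^3,M)^{1/8},\qquad\tau=\beta/\sqrt N,\qquad\eta_1=2\tau\,\mathbb E\,\mathsf n(G),\qquad\eta=\eta_1+1/M.$$
Then $\beta\to\infty$, and $\eta\le\kappa\beta^{-3}$ by Lemma 3(a). Draw $B$ from the density
$$\lambda(B)\propto\big(1-\mathsf n(B)/\eta_1\big)_+^2\,e^{-\|B\|_F^2/2\tau^2},$$
and then draw the observations from $\mu_B$. By Lemma 3(c), all these laws belong to $\mathcal P$ for large $M$.

By Jensen's inequality, $\mathbb E(1-\mathsf n(\tau G)/\eta_1)_+^2\ge\frac14$. Since $\mathsf n$ is a supremum of absolute values of linear forms, its Lipschitz constant is at most $\sqrt{\pi/2}\,\mathbb E\,\mathsf n(G)\le\eta_1/\tau$. These two facts give
$$\mathbb E\|B\|_F^2\le4\tau^2L^2,\qquad\mathbb E\|\nabla\log\lambda(B)\|_F^2\le\kappa L^2/\tau^2.\tag{14}$$

*Step 2: the posterior is nearly Gaussian.* Put $\hat B=\frac1N\sum_nT_\chi(y^{(n)})-\mathbb E_\gamma T_\chi$. Given the observations, let $\lambda_N$ be the posterior law of $B$, and let $\lambda_N'$ be the law of $\hat B+G/\sqrt N$, with $G$ independent of the observations. The score of one observation is $T_\chi-\mathbb E_BT_\chi-(dQ_B)^*U$. Therefore
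$$\nabla\log\frac{d\lambda_N}{d\lambda_N'}(B)=\nabla\log\lambda(B)+N\big(B+\mathbb E_\gamma T_\chi-\mathbb E_BT_\chi\big)-N(dQ_B)^*(\hat R_N-I).$$
We have $\mathbb E_B\|\hat R_N-I\|_F^2\le\kappa M^2/N$. By Lemma 3(c) and (14), the mean squared norm of this gradient, under the joint law of $B$ and the observations, is at most
$$\kappa N\big(L^2\beta^{-2}+L^2\eta^2\beta^2+M^2\eta^2\big)\le\kappa NL^2/\beta^2.$$
The Gaussian law $\lambda_N'$ has covariance $I/N$. Talagrand's transport inequality and the logarithmic Sobolev inequality together bound the quadratic Wasserstein distance:
$$W_2^2(\lambda_N,\lambda_N')\le N^{-2}\int\Big\|\nabla\log\frac{d\lambda_N}{d\lambda_N'}\Big\|_F^2\,d\lambda_N.$$
Using also (11) and (14), we obtain
$$\mathbb E\,W_2^2(\lambda_N,\lambda_N')+\mathbb E\|\Delta_B-B\|_F^2\le\frac{\kappa L^2}{N\beta^2}.\tag{15}$$

*Step 3: passage to the spectral norm.* Let $\mathcal B=\{X\in\mathbb H_L:\|X\|\le r\sqrt{c_N}\}$, and let $d(X)$ be $\sqrt N/L$ times the Frobenius distance from $X$ to $\mathcal B$. By Wigner's theorem,
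$$d(G/\sqrt N)\to2\delta:=\Big(\int(|x|-r)_+^2\,d\nu\Big)^{1/2}>0\quad\text{in probability}.$$
The function $\varphi=(1-d/\delta)_+$ equals 1 on $\mathcal B$ and is $\sqrt N/(\delta L)$-Lipschitz. It is even and its superlevel sets are convex. Anderson's inequality [1] thus gives $\mathbb E\varphi(X-G/\sqrt N)\le\mathbb E\varphi(G/\sqrt N)$ for every fixed $X$.

Let $\check\Delta$ be the Hermitian part of $\frac12\Gamma^*\check C\Gamma$. Both $\check\Delta$ and $\hat B$ are functions of the observations. By (15),
$$\begin{aligned}
\mathbb P\big(\|\check C-C\|\le2r\sqrt{c_N}\big)&\le\mathbb E\varphi(\check\Delta-\Delta_B)\\
&\le\mathbb E\varphi\big(\check\Delta-\hat B-G/\sqrt N\big)+\frac{\kappa}{\delta\beta}\\
&\le\mathbb E\varphi(G/\sqrt N)+\frac{\kappa}{\delta\beta}\longrightarrow0.
\end{aligned}$$
The left-hand side is an average over laws of $\mathcal P$, which proves the proposition. $\square$

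By (12), the log-densities of the noises used here have Hessians uniformly within $o(1)$ of the Gaussian one. Even this much prior knowledge does not allow one to improve on $\hat C_N$ when $N\gg M^3$.

## 6 Concluding remarks.

On the class $\mathcal P$, with $K\ge K_0$ and under (2), the error $4\sqrt{c_N}$ suggested by the Gaussian analysis of [12] is the exact first-order risk of the traditional estimator. It is optimal when $N\gg M^3$. When $N\ll M^3$, it can be divided by $2/\sqrt{1+\rho}$, a factor which approaches 2 as $\rho\to0$, and by nothing larger.

We have not determined the constants when $N$ is of order $M^2$ or $M^3$. The factor $(\log M)^4$ enters only through Theorem 2, and is not needed in the two minimax lower bounds. Finally, these lower bounds concern the whole class $\mathcal P$, and they do not exclude larger gains on the subclass of mixtures of independent sources. They show that any such gain must exploit the structure of the mixture.
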